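# Repairing the Bethe Approximation: How Large Must Fixed Regions Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

On densely connected attractive models, the Bethe approximation can give a good log partition function while breaking the symmetry of the model, which ruins its singleton marginals. We ask whether another entropy approximation can keep the accuracy without breaking symmetry. It may use regions of up to $k$ of the $n$ variables, and is fixed before the potentials are seen. Our test cases are unions of strongly coupled cliques on which the Bethe error is $o(n)$. For valid counting numbers, as in Kikuchi approximations, preserving symmetry with $k=o(n)$ forces a worst-case error of at least $(1-o(1))\,n\log 2$. For arbitrary continuous functions of the region marginals, preserving symmetry with $k=o(\sqrt n)$ forces at least $(\frac12-o(1))\,n\log2$, which a constant guess achieves. Both bounds hold even over the exact marginal polytope. The scale $\sqrt n$ is optimal: we construct a convex free energy with $k=O_\epsilon(\sqrt n)$ and error at most $\epsilon n$ on all symmetric attractive models of sufficiently large effective degree.

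## 1 INTRODUCTION

Variational methods estimate the partition function $Z$ of a graphical model by optimizing an approximate free energy over a set of pseudo-marginals. The best known is the Bethe approximation, which underlies loopy belief propagation. It belongs to a large family in which the entropy is replaced by a sum of terms, each depending on a small *region* of variables (Yedidia et al., 2005).

Weller et al. (2014) separated the error of the Bethe entropy from the error of relaxing the marginal polytope. In dense attractive models with weak singleton potentials, they found that the Bethe entropy drives marginals from $\frac12$ toward 0 or 1, whichever polytope is used, while the estimate of $\log Z$ stays good. The convex tree-reweighted (TRW) approximation avoids this effect, but was less accurate for $\log Z$ in their experiments. Meshi et al. (2009) saw the same pattern across several convex free energies, and noted that their weaker performance lacked a firm theoretical explanation.

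One might hope to obtain both advantages through better counting numbers, larger regions or a tighter polytope. We study how far such repairs can go. Following Meshi et al., we call an approximation *static* if it is chosen independently of the potentials. We answer three questions.

- **Can static counting numbers remove the symmetry breaking and keep $\log Z$ accurate?** Not if they are valid and the regions have size $o(n)$. The error is then asymptotically at least that of ignoring all correlations in the entropy (Theorem 1). Concavity is not assumed.
- **Does it help to allow other static functions of the region marginals?** Yes, but the threshold for the region size is $\sqrt n$. Far below it, an approximation that preserves symmetry is asymptotically no better than a constant guess (Theorem 2). Far above it, a convex approximation has error $o(n)$ on all symmetric attractive models of growing effective degree (Theorem 3).
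- **Can pairwise weights tuned to the model succeed?** Not on the homogeneous complete graph with couplings of order $1/n$ above the transition. There, any nonnegative edge weights that give error $o(n)$ also reproduce the average Bethe polarization (Theorem 4).

Earlier work gives conditions for concavity of region entropies (Loh and Wibisono, 2014) and accuracy guarantees for particular convex methods (Risteski, 2016; Jain et al., 2019; Cosson and Shah, 2021). We know of no earlier lower bound on region size that covers all valid counting numbers, or all region functions, on models where Bethe is accurate. Our bounds need no complexity assumption.

§2 sets up the approximations and the test models. Counting numbers are treated in §3 and general region functions in §4. The matching construction is in §5, tuned weights are in §6, and §7 concludes. Related techniques are credited where they are used, and the Appendix proves the technical lemmas.

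## 2 NOTATION AND PRELIMINARIES

We consider binary pairwise models $p(x)=e^{-E(x)}/Z$ on $\{0,1\}^n$, with

$$E(x)=-\sum_i\theta_ix_i+\sum_{i<j}\frac{W_{ij}}2\,\mathbb 1[x_i\ne x_j].\tag{1}$$

This differs from the energy of Weller et al. (2014) by a constant, which cancels in every error. All our models are *attractive*, meaning $W_{ij}\ge0$. The topology is the complete graph, with zero weights allowed. A model is *symmetric* if all $\theta_i=0$, in which case $0\le\log Z\le n\log2$.

We write $S$ for Shannon entropy, $H(q)$ for binary entropy and $\sigma(y)=1/(1+e^{-y})$. To *flip* a variable is to exchange its values 0 and 1.

### 2.1 REGION-BASED APPROXIMATIONS

Let $k\ge2$. Fix a family of regions $T\subseteq\{1,\dots,n\}$ of size at most $k$, including all singletons and pairs. The *local polytope* $\mathbb L$ consists of the vectors $\mu=(\mu_T)$ of distributions in which $\mu_{T'}$ is a marginal of $\mu_T$ whenever $T'\subset T$ are regions. The *marginal polytope* $\mathbb M$ consists of those vectors that come from a joint distribution.

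An *approximation of order $k$* is a compact set $\mathbb X$ with $\mathbb M\subseteq\mathbb X\subseteq\mathbb L$, together with continuous functions $s_T$. It defines

$$\hat S(\mu)=\sum_Ts_T(\mu_T),\qquad \log\hat Z=\max_{\mu\in\mathbb X}\big[\hat S(\mu)-E(\mu)\big],\tag{2}$$

where $E(\mu)$ is the expected energy. **Except in §6, approximations are static:** $\mathbb X$ and $\hat S$ may depend on $n$ but not on the potentials. This is also the setting in which Weller et al. (2014, Lemma 2) identify pseudo-marginals with derivatives of $\log\hat Z$.

An approximation uses *counting numbers* if $s_T=c_TS(\mu_T)$ for real $c_T$. These are *valid* if $\sum_{T\ni i}c_T=1$ for every $i$, which says that $\hat S$ is exact on product distributions. The Bethe, Kikuchi and TRW counting numbers are all valid.

### 2.2 BLOCK MODELS AND SYMMETRY

Let $\pi$ be a partition of the variables into $|\pi|$ blocks. Its *block model* is the symmetric model with weight $W$ inside blocks and 0 between blocks. As $W\to\infty$, we have $\log Z\to|\pi|\log2$. The true marginals tend to $\mu^\pi$, under which each block copies its own independent fair bit.

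The point $\mu^\pi$ has zero energy, so $\log\hat Z\ge\hat S(\mu^\pi)$. Since $\log\hat Z$ is nonincreasing in $W$, we may define

$$\operatorname{err}(\pi)=\lim_{W\to\infty}(\log\hat Z-\log Z)\ \ge\ \hat S(\mu^\pi)-|\pi|\log2.\tag{3}$$

By continuity, this error is approached by models whose weights are all finite and strictly positive.

An approximation *preserves symmetry at $\pi$* if, for arbitrarily large $W$, some optimum of (2) is invariant under flipping each block. This is a condition on the whole vector $\mu$, and is stronger than having exact singleton marginals.

Call an approximation *flip-invariant* if flipping any one variable leaves $\mathbb X$ and $\hat S$ unchanged. Such an approximation preserves symmetry if its optimum is unique. By averaging over flips, it also does so if it is *convex*, meaning that $\mathbb X$ is convex and $\hat S$ is concave on it.

**Lemma 1.** *If symmetry is preserved at $\pi$, then $\log\hat Z\to\hat S(\mu^\pi)$, so equality holds in (3).*

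*Proof.* Take invariant optima $\mu^{(W)}$ converging to some $\mu$ along a sequence $W\to\infty$. Their energies are bounded because $\hat S$ is bounded. Hence under $\mu$, variables in the same block agree with probability one.

Each $\mu_T$ is therefore supported on configurations that are constant on blocks. Block flips act transitively on these, so $\mu=\mu^\pi$. Finally, $\log\hat Z\le\hat S(\mu^{(W)})\to\hat S(\mu^\pi)$. ∎

Let $\Pi_K$ be the set of partitions with at most $K$ blocks of size greater than one.

**Lemma 2.** *For the Bethe entropy, over any $\mathbb X$, every $\pi\in\Pi_K$ has $-K\log2\le\operatorname{err}(\pi)\le0$.*

*Proof.* For attractive binary pairwise models, the Bethe partition function over the local polytope is at most $Z$ (Ruozzi, 2012). This gives the upper bound. For the lower bound, use the product distribution that is uniform on singleton blocks and 0 elsewhere. ∎

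Thus the Bethe error on $\Pi_K$ is $o(n)$ whenever $K=o(n)$.

## 3 COUNTING NUMBERS

For a set $C$ of variables, define

$$a(C)=\sum_{T:\,T\cap C\ne\emptyset}c_T,\qquad\text{so that}\qquad\hat S(\mu^\pi)=\log2\sum_{C\in\pi}a(C).\tag{4}$$

This is the number of times the approximation counts one bit shared by all of $C$. The correct value is 1 for nonempty $C$.

The same quantity controls singleton marginals. The *clique model* on $C$ has weight $W$ inside $C$ and no other couplings. Its singleton potentials are $\theta/|C|$ inside $C$ and $-W$ outside. As $W\to\infty$, the true marginal of each variable in $C$ tends to $\sigma(\theta)$.

As in Lemma 1, any limit of optima has the outside variables equal to 0, and the variables of $C$ equal to one common bit. Every such distribution lies in $\mathbb X$, so the mean $q$ of that bit maximizes $\theta q+a(C)H(q)$. For $\theta>0$, this gives

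$$q=\sigma\big(\theta/a(C)\big)\ \text{ if }a(C)>0,\qquad q=1\ \text{ if }a(C)\le0.\tag{5}$$

For Bethe, $a(C)=|C|-\binom{|C|}2$. This is negative exactly when $|C|\ge4$, which is the mechanism identified by Weller et al. (2014, §5). The inequalities $a(C)\ge0$ also occur in the concavity conditions of Loh and Wibisono (2014). For uniform TRW, $a(C)=|C|-\frac2n\binom{|C|}2$, so a shared bit can be counted about $n/4$ times.

Regions of size $o(n)$ cannot avoid both failures, unless the approximation already fails on independent fair bits.

**Theorem 1.** *For every static approximation of order $k$ with valid counting numbers, at least one of the following holds.*

*(a) On the model with all potentials zero, $\log\hat Z-\log Z>n\log2$.*

*(b) Symmetry is not preserved at some partition with at most $4k+20$ blocks, and one of its blocks has $a(C)<0$.*

*(c) Some set has $a(C)\ge n/(1024k)$. Moreover, for each integer $K\ge256k$, some partition with at most $K$ blocks has*

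$$\operatorname{err}(\pi)\ \ge\ \Big(1-\frac{256k}K-\frac Kn\Big)\,n\log2 .$$

The counting numbers may be very large and of either sign. We control them by evaluating $\hat S$ on random linear codes. These need not be distributions of attractive models, but they lie in $\mathbb M$, so no tightening of the polytope removes them.

Let $\nu_t(j)$ be the expected dimension of the kernel of a uniformly random linear map $\mathbb F_2^j\to\mathbb F_2^t$. For $t\ge1$ and $0<x\le\frac12$, put

$$w_t(x)=\frac1{1-2^{-t}}\prod_{i=1}^{t-1}\Big(1-\frac x{1-2^{-i}}\Big),\qquad\text{so that}\qquad(1-2x)^{t-1}\le w_t(x)\le2 .$$

The next lemma is proved in Appendix A.

**Lemma 3.** *For each $j\ge1$, $\nu_t(j)$ is a polynomial in $2^{-t}$ of degree at most $j$ with no constant term. For $0<x\le\frac12$, there is $b(x)\ge1$, independent of $j$, such that*

$$1-(1-x)^j=b(x)\,x\Big[j-x\sum_{t\ge1}w_t(x)\nu_t(j)\Big].$$

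*Proof of Theorem 1.* Suppose that (a) fails. Then $\hat S\le2n\log2$ on $\mathbb M$.

**Step 1: random codes.** Draw $g_1,\dots,g_n$ independently and uniformly from $\mathbb F_2^t$. Given these, let $\mu$ be the marginals of $X_i=\langle g_i,v\rangle$ for uniform $v\in\mathbb F_2^t$. Then $S(\mu_T)/\log2$ is the rank of $(g_i)_{i\in T}$, whose expectation is $|T|-\nu_t(|T|)$. Validity gives $\sum_Tc_T|T|=n$. Averaging the bound on $\hat S$ yields

$$\Lambda_t:=\sum_Tc_T\,\nu_t(|T|)\ \ge\ -n.\tag{6}$$

Let $\bar a(x)$ be the mean of $a(C)$ when $C$ contains each variable independently with probability $x$. By Lemma 3,

$$\bar a(x)=b(x)\,x\,[\,n-xG(x)\,],\qquad G(x)=\sum_{t\ge1}w_t(x)\Lambda_t.\tag{7}$$

**Step 2: only $O(k)$ terms matter.** Write $\Lambda_t=2^{-t}Q(2^{-t})$, where $Q$ has degree less than $k$. Interpolate $Q$ at the nodes $y_i=2^{-i}$, $1\le i\le k$. On $[0,y_k]$, the $i$th Lagrange basis polynomial has absolute value at most

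$$\prod_{l\ne i}\frac{y_l}{|y_l-y_i|}=\prod_{l<i}\frac1{1-2^{l-i}}\ \prod_{l>i}\frac1{2^{l-i}-1}\ \le\ \prod_{r\ge1}\frac1{1-2^{-r}}<4 .$$

Set $m=k+5$ and $A=\sum_{t=1}^m|\Lambda_t|$. It follows that $|\Lambda_t|\le4\cdot2^{k-t}A$ for $t>k$. The terms with $t>m$ therefore contribute at most $A/4$ in absolute value to $G(x)$.

Let $x_0=1/(4m)$. For $x\le x_0$ and $t\le m$, we have $\frac12\le w_t(x)\le2$. Also $\Lambda_t\ge|\Lambda_t|-2n$ by (6). Hence

$$\frac A4-4mn\ \le\ G(x)\ \le\ \frac{9A}4\qquad(0<x\le x_0).\tag{8}$$

**Step 3: two cases.** Color the variables independently and uniformly with $K$ colors, and let $\pi$ be the partition into color classes. By (4),

$$\mathbb E\,\hat S(\mu^\pi)=K\,\bar a(1/K)\log2.\tag{9}$$

Suppose first that $\bar a(x_0)<0$. Taking $K=4m$ gives a partition with $\hat S(\mu^\pi)<0$, and so a block with $a(C)<0$. The point mass at the all-zero configuration shows that $\log\hat Z\ge0$. By Lemma 1, symmetry is not preserved at $\pi$, and (b) holds.

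Otherwise, (7) gives $G(x_0)\le4mn$. By (8), $A\le32mn$, and then $G(x)\le72mn\le256kn$ for all $x\le x_0$. Since $b(x)\ge1$,

$$\bar a(x)\ge nx\,(1-256kx)\qquad\text{for }0<x\le1/(256k).$$

Taking $x=1/(512k)$ gives the first claim in (c). Taking $x=1/K$ and using (9) and (3) gives the second. ∎

**Corollary 1.** *Consider static approximations with valid counting numbers and $k=o(n)$.*

*(i) If symmetry is preserved at every partition, then for large $n$ some $\pi$ has $\operatorname{err}(\pi)\ge(n-33\sqrt{kn})\log2$, while its Bethe error is $O(\sqrt{kn})$.*

*(ii) Unless (a) holds, the worst-case error of a singleton marginal on clique models is at least $\frac12-o(1)$.*

*Proof.* (i) In case (a), use the partition into singletons. In case (c), take $K=\lceil16\sqrt{kn}\rceil$. Lemma 2 bounds the Bethe error.

(ii) Apply (5). In case (b), let $\theta\downarrow0$. In case (c), take $\theta=\log a(C)$, so that the true marginal tends to 1 and its estimate tends to $\frac12$. ∎

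Remarks: (i) The errors in Corollary 1 are those of trivial methods. The entropy $\sum_iS(\mu_i)$ has error at most $n\log2$ on symmetric attractive models, and always answering $\frac12$ has marginal error at most $\frac12$.

(ii) The dependence on $k$ in (c) is right up to constants. Let $\hat S$ be $n/k$ times the average entropy of a set of $k$ variables. This is valid and concave, avoids (a) and (b), and has $1\le a(C)\le n/k$ for nonempty $C$. Its error on $\Pi_K$ is at most $(K/k)\,n\log2$.

(iii) Approximate inclusion-exclusion (Linial and Nisan, 1990) provides valid counting numbers of order $O(\sqrt n)$ with $a(C)$ within a constant factor of 1 for all nonempty $C$. An argument using only the values $a(C)$ would therefore stop at $\sqrt n$. Theorem 1 shows that for large $n$ these counting numbers fall into case (a). In particular, they violate the *maxent-normal* condition of Yedidia et al. (2005), which asks that $\hat S$ be largest at the uniform distribution.

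## 4 ARBITRARY REGION FUNCTIONS

We now allow any continuous functions $s_T$. They need not be entropies, and we assume neither validity nor concavity.

**Theorem 2.** *Let $K\ge1$. If a static approximation of order $k$ preserves symmetry at every $\pi\in\Pi_K$, then*

$$\max_{\Pi_K}\operatorname{err}-\min_{\Pi_K}\operatorname{err}\ \ge\ \Big(1-11\Big(\frac{k^2}K\Big)^{1/3}-\frac Kn\Big)\,n\log2 .$$

The proof uses the polynomial method. Its closest relative is the $\tilde\Omega(\sqrt n)$ degree bound for testing the image size of a function (Bun et al., 2018), from which we take the idea of using a dual polynomial with exponentially decaying weights. Interpolation at squares follows Špalek (2008), and matching moments of random frequencies is standard in support size estimation (Wu and Yang, 2019). Here we need the two cases to be separated by almost the full range, with no logarithmic loss. The following lemma, proved in Appendix B, provides this.

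**Lemma 4.** *Let $k\ge2$, $0<\eta<\frac1{10}$ and $\tau=\eta/(2k)$. There are finitely supported random variables $U_+,U_-\ge0$ with*

$$\mathbb EU_+-\mathbb EU_-=1-10\eta,\qquad\mathbb EU_+^j=\mathbb EU_-^j\ \ (2\le j\le k),\qquad\mathbb Ee^{\tau U_\pm}\le e^{\tau(1-\eta)}.$$

*Proof of Theorem 2.* Put $\eta=(k^2/K)^{1/3}$. We may assume $\eta<\frac1{11}$. Let $\omega\log2$ be the left side of the claimed inequality. By Lemma 1, there is a constant $e_0$ such that

$$\big|\hat S(\mu^\pi)/\log2-|\pi|-e_0\big|\le\omega/2\qquad(\pi\in\Pi_K).$$

**Step 1: a bounded polynomial.** Let $p\in[0,\infty)^K$ have sum $s\le1$. Independently give each variable color $r$ with probability $p_r$, leaving it uncolored with probability $1-s$. The color classes and the uncolored singletons form a partition $\pi\in\Pi_K$.

Each term of $\hat S(\mu^\pi)$ depends on the colors of at most $k$ variables. Hence $F(p)=\mathbb E\,\hat S(\mu^\pi)/\log2$ is a polynomial of degree at most $k$. The number of blocks exceeds the number of uncolored variables by between 0 and $K$. So the polynomial

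$$R(p)=F(p)-n(1-s)-e_0-K/2$$

satisfies $|R(p)|\le M:=(\omega+K)/2$ whenever $s\le1$.

**Step 2: first powers are absent.** Fix a color $r$. A variable that is the only one of color $r$ is a singleton, just as if it were uncolored. Moving probability $p_r$ from "uncolored" to color $r$ therefore changes $\pi$ only if at least two variables receive that color. This has probability $O(p_r^2)$.

Thus $\partial F/\partial p_r=0$ on the face $p_r=0$, and no monomial of $F$ contains $p_r$ to the first power exactly.

Let $p^\pm$ have independent coordinates distributed as $U_\pm/K$, and evaluate the polynomials there even if $s>1$. Lemma 4 gives $\mathbb EF(p^+)=\mathbb EF(p^-)$, so

$$\mathbb ER(p^+)-\mathbb ER(p^-)=n(1-10\eta).\tag{10}$$

**Step 3: leaving the simplex costs little.** A polynomial of degree at most $k$ that is bounded by $M$ on $[0,1]$ is bounded at $s>1$ by $M\,\mathsf T_k(2s-1)$, where $\mathsf T_k$ is the Chebyshev polynomial. Apply this along the ray through $p$. For $s>1$ and any $\lambda>0$,

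$$|R(p)|\le M\cosh\!\big(2k\operatorname{arsinh}\sqrt{s-1}\big)\le Me^{2k\sqrt{s-1}}\le Me^{k^2/\lambda+\lambda(s-1)}.$$

Take $\lambda=\tau K=k/(2\eta^2)$. By Lemma 4 and independence, $\mathbb Ee^{\lambda(s-1)}\le e^{-\lambda\eta}$ for both $p^+$ and $p^-$. Therefore

$$\mathbb E|R(p^\pm)|\le M\big(1+e^{2k\eta^2-k/(2\eta)}\big)\le M\big(1+e^{1-1/\eta}\big)\le M(1+\eta).$$

With (10), this gives $\omega+K\ge n(1-10\eta)/(1+\eta)\ge n(1-11\eta)$. ∎

Taking $K=\lceil n^{3/4}k^{1/2}\rceil$ and using Lemma 2 yields the following.

**Corollary 2.** *Suppose that a static approximation of order $k$ preserves symmetry at every partition, as every convex flip-invariant one does. Put $\alpha=(k^2/n)^{1/4}$. Then some $\pi$ has*

$$|\operatorname{err}(\pi)|\ge\big(\tfrac12-7\alpha\big)\,n\log2,$$

*while its Bethe error is at most $2\alpha n\log2$ in absolute value.*

Remark: The constant $\frac12$ cannot be raised. The constant entropy $\hat S=\frac n2\log2$ has error at most $\frac n2\log2$ on every symmetric attractive model. If $\hat Z$ is also required to be an upper bound on $Z$, then Theorem 2 doubles the lower bound.

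## 5 A MATCHING CONVEX APPROXIMATION

We show that order $\sqrt n$ suffices on a class of models that contains the examples above, at all coupling strengths. Let

$$P_{ij}=\frac{W_{ij}}{\sum_lW_{il}},\qquad\kappa=\frac1n\sum_{i,j}P_{ij}^2,$$

with a zero row for each isolated variable. We call $1/\kappa$ the *effective degree*. It equals $d$ for the homogeneous $d$-regular models of Weller et al. (2014, §5). Block models in $\Pi_K$ have $\kappa\le2K/n$.

**Theorem 3.** *There is a function $\zeta$, with $\zeta(\kappa)\to0$ as $\kappa\to0$, such that the following holds. For every $\epsilon>0$ and $n\ge2$, there is a static, convex, flip-invariant approximation of order $O_\epsilon(\sqrt n)$ with*

$$|\log\hat Z-\log Z|\le(\epsilon+\zeta(\kappa))\,n$$

*on every symmetric attractive model. On these models its optimum is unique and its singleton marginals are exact.*

Use spins $Y_i=2X_i-1$, with means $m_i$ and covariance matrix $\Gamma$. With $J=W/4$, the energy is $\sum_{i<j}J_{ij}(1-Y_iY_j)$. Let $h(m)=H(\frac{1+m}2)$, and let $E(m)$ be the energy of the product distribution with means $m$. The mean field estimate is

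$$\log Z_{MF}=\max_m\Big[\sum_ih(m_i)-E(m)\Big],\qquad 0\le\log Z_{MF}\le\log Z.$$

For $\lambda\ge0$, define

$$f(\lambda)=h\Big(\sqrt{(1-\lambda)_+}\Big)=\log2-\sum_{r\ge1}\frac{(1-\lambda)_+^r}{2r(2r-1)} .$$

This function is concave and nondecreasing, with $f(0)=0$ and $f=\log2$ on $[1,\infty)$. We use the entropy $\operatorname{tr}f(\Gamma)$ on the domain $\mathbb X=\{\mu\in\mathbb L:\Gamma\succeq0\}$. It is exact on product distributions and on every $\mu^\pi$.

Other spectral entropies appear in Wainwright and Jordan (2006) and Beyler and Bach (2024), where they give upper bounds on $Z$. Ours need not give a bound. Our use of the number of large eigenvalues in the next proof is related to the threshold rank analysis of Risteski (2016).

**Lemma 5.** *For every symmetric attractive model,*

$$0\le\max_{\mu\in\mathbb X}\big[\operatorname{tr}f(\Gamma)-E(\mu)\big]-\log Z_{MF}\le2\kappa^{1/3}n\log2 .$$

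*Proof.* Product distributions give the first inequality. The second is immediate if $\kappa=0$, so let $\eta=\kappa^{1/3}\in(0,1]$.

Let $D$ be diagonal with entries $D_i=\sum_jJ_{ij}$. Let $N=D^{-1/2}JD^{-1/2}$, with zero rows and columns at isolated variables. Then $\operatorname{tr}N^2=\sum_{i,j}P_{ij}P_{ji}\le\kappa n$. The eigenvectors of $N$ with eigenvalue above $\eta$ therefore span a space $\mathcal U$ of dimension $r\le\eta n$.

Fix $\mu\in\mathbb X$. Let $Q$ be the orthogonal projection onto $\Gamma^{1/2}D^{1/2}\mathcal U$, and set

$$B=\Gamma^{1/2}(I-Q)\Gamma^{1/2},\qquad u_i=\sqrt{1-B_{ii}} .$$

Both $B$ and $\Gamma-B$ are positive semidefinite, and $\Gamma-B$ has rank at most $r$. Eigenvalue interlacing, followed by Jensen's inequality, gives

$$\operatorname{tr}f(\Gamma)\le r\log2+\operatorname{tr}f(B)\le r\log2+\sum_if(B_{ii})\le\eta n\log2+\sum_ih(u_i).$$

The positive semidefinite matrix $D^{1/2}BD^{1/2}$ annihilates $\mathcal U$. Hence

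$$\operatorname{tr}(JB)\le\eta\sum_iD_i(1-u_i^2)\le\eta\sum_{i,j}J_{ij}(1-u_iu_j)=2\eta E(u).$$

The matrix $\Gamma+mm^\top-B$ is positive semidefinite with diagonal entries $u_i^2$, so its $(i,j)$ entry is at most $u_iu_j$. Since $J\ge0$, we obtain $E(\mu)\ge(1-\eta)E(u)$. The objective at $\mu$ is therefore at most

$$\eta n\log2+\eta\sum_ih(u_i)+(1-\eta)\log Z_{MF}\le2\eta n\log2+\log Z_{MF}.\qquad∎$$

Two further lemmas are proved in Appendices C and D. The first is a form of the known accuracy of mean field at large degree (Basak and Mukherjee, 2017; Jain et al., 2019), made uniform in the coupling strength.

**Lemma 6.** *If a symmetric attractive model has $\delta:=\kappa^{1/8}\le\frac1{16}$, then $\log Z-\log Z_{MF}\le(H(8\delta)+3\delta)\,n$.*

**Lemma 7.** *For every $\epsilon>0$, there is a polynomial $f_n$ of degree $O_\epsilon(\sqrt n)$ that is concave, nondecreasing and within $\epsilon$ of $f$ on $[0,n]$.*

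*Proof of Theorem 3.* Take $f_n$ from Lemma 7 with accuracy $\epsilon/2$. Each term $\Gamma_{i_1i_2}\Gamma_{i_2i_3}\cdots\Gamma_{i_ji_1}$ of $\operatorname{tr}\Gamma^j$ involves at most $j$ variables. So $\operatorname{tr}f_n(\Gamma)$ has order $k=O_\epsilon(\sqrt n)$, taking all sets of size at most $k$ as regions.

The map $\mu\mapsto\Gamma$ is concave in the semidefinite order, so $\mathbb X$ is convex. On $\mathbb X$ the spectrum of $\Gamma$ lies in $[0,n]$, where $f_n$ is concave and nondecreasing. It follows that $\operatorname{tr}f_n(\Gamma)$ is concave in $\mu$. Flips conjugate $\Gamma$ by diagonal sign matrices, so they preserve its spectrum.

Add a positive multiple of $\sum_TS(\mu_T)$ small enough to contribute at most $\epsilon n/2$. The objective is now strictly concave. Its unique optimum is invariant under flipping all variables, so the singleton marginals equal $\frac12$. Lemmas 5 and 6 bound the error; outside the range of Lemma 6, use $\log Z-\log Z_{MF}\le n\log2$. ∎

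Remark: Theorems 2 and 3 locate a threshold for static, convex, flip-invariant approximations. If $k/\sqrt n\to\infty$, one such family has error $o(n)$ along every sequence of symmetric attractive models with $\kappa\to0$. If $k/\sqrt n\to0$, every family has error at least $(\frac12-o(1))\,n\log2$ along some such sequence. The threshold concerns the form of the entropy rather than running time, since $\operatorname{tr}f(\Gamma)$ can be evaluated from pairwise marginals by one eigendecomposition.

## 6 EDGE WEIGHTS TUNED TO THE MODEL

The static assumption in Theorems 1 and 2 cannot simply be dropped, since spanning trees chosen to match a block model make TRW exact as $W\to\infty$. For pairwise weights, however, the conflict returns at moderate coupling. Consider

$$\hat S=\sum_iS(\mu_i)-\sum_{i<j}\rho_{ij}I_{ij},\qquad\rho_{ij}\ge0,\tag{11}$$

where $I_{ij}$ is the mutual information of $\mu_{ij}$. This includes Bethe, TRW with optimized weights, and every interpolation between them.

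**Theorem 4.** *Fix $\beta>1$, and let $m_*>0$ solve $m_*=\tanh\beta m_*$. Take the symmetric model on the complete graph with $W=4\beta/n$. Optimize over the local or marginal polytope using (11), with weights that may depend on $n$ and $\beta$. If $\log\hat Z\le\log Z+o(n)$, then every sequence of optima has $|\frac1n\sum_im_i|\to m_*$. In particular, the average error of the singleton marginals is at least $m_*/2-o(1)$.*

The Bethe approximation satisfies the hypothesis by Ruozzi's bound. Any accurate choice of weights therefore has the same limiting polarization as Bethe.

*Proof.* Let $\phi(u)=h(u)-\frac\beta2(1-u^2)$, whose maximizers are $\pm m_*$. Write $\bar m=\frac1n\sum_im_i$. The mean field objective at $m$ is at most $n\phi(\bar m)+O(1)$, with equality up to $O(1)$ for constant $m$. By Lemma 6, $\log Z=n\phi(m_*)+o(n)$.

At an optimum $\mu$, put $A=\frac\beta n\sum_{i<j}\Gamma_{ij}$ and $B=\sum_{i<j}\rho_{ij}I_{ij}$. Then

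$$\log\hat Z=\sum_ih(m_i)-E(m)+A-B.\tag{12}$$

Comparison with the product distribution having the same means gives $A\ge B\ge0$.

Let $\epsilon=(1-m_*)/2$. Pass the spins through independent channels with $\mathbb E[Y_i'\mid Y_i]=m_*+\epsilon(Y_i-m_i)$. This operation preserves both polytopes. The new means are $m_*$, and the new covariances are $\epsilon^2\Gamma_{ij}$ for $i\ne j$.

Mutual information is at most the $\chi^2$ divergence, which for a binary pair is the squared correlation. Also $\Gamma_{ij}^2\le2I_{ij}$ by Pinsker's inequality. Hence

$$I_{ij}'\le\frac{\epsilon^4\Gamma_{ij}^2}{(1-m_*^2)^2}\le\frac{\epsilon^2}2I_{ij}.$$

Evaluating the objective at the new point gives $\log\hat Z\ge n\phi(m_*)+\epsilon^2A/2-O(1)$. So $A=o(n)$. Now (12) forces $\phi(\bar m)\ge\phi(m_*)-o(1)$, and thus $|\bar m|\to m_*$. The true means are all 0, which gives the last claim. ∎

## 7 CONCLUSIONS

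On unions of strongly coupled cliques, the Bethe approximation owes its accuracy for $\log Z$ to the same symmetry breaking that spoils its marginals. A static approximation that preserves symmetry needs regions of linear size to compete if it uses valid counting numbers. With arbitrary region functions, the threshold is $\sqrt n$. Optimizing over the exact marginal polytope changes neither lower bound.

Two questions remain open. Our lower bounds for regions larger than pairs do not cover entropies that adapt to the potentials. We also do not know whether order $\sqrt n$ suffices for convex approximations on attractive models of bounded degree, or on those with singleton potentials of both signs.

## APPENDIX

### A PROOF OF LEMMA 3

The argument combines two classical $q$-binomial identities, which we derive in the form needed. Let ${j\brack s}$ be the number of $s$-dimensional subspaces of $\mathbb F_2^j$. For $z=2^r$, counting the linear maps $\mathbb F_2^j\to\mathbb F_2^r$ according to their kernels gives

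$$z^j=\sum_{s=0}^j{j\brack s}\prod_{i=0}^{s-1}(z-2^i).$$

This holds for infinitely many $z$, so it is a polynomial identity. Hence

$$\frac{z^j-1}{z-1}=\sum_{s=1}^j{j\brack s}\prod_{i=1}^{s-1}(z-2^i).\tag{13}$$

Letting $z\to1$ gives $j=\sum_{s\ge1}\gamma_s{j\brack s}$, where $\gamma_s=\prod_{i=1}^{s-1}(1-2^i)$. This expresses the dimension of a space as a weighted count of its subspaces. Apply it to the kernel of a random map to $\mathbb F_2^t$. A fixed $s$-dimensional subspace lies in the kernel with probability $2^{-st}$, so

$$\nu_t(j)=\sum_{s=1}^j\gamma_s{j\brack s}2^{-st}\qquad(t\ge0).\tag{14}$$

This proves the first claim.

Now put $z=1-x$, $\psi_0=1$ and $\psi_t=-xw_t(x)$ for $t\ge1$. These coefficients are bounded and satisfy $\psi_t(1-2^{-t})=\psi_{t-1}(z-2^{1-t})$. For $|y|<1$, the series $\Psi(y)=\sum_{t\ge0}\psi_ty^t$ therefore satisfies

$$(1-y)\Psi(y/2)=(1-zy)\Psi(y).$$

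Iterating gives

$$\Psi(2^{-s})=\Psi(\tfrac12)\prod_{i=1}^{s-1}\frac{2^i-z}{2^i-1}.$$

Letting $s\to\infty$ shows that $\Psi(\frac12)=1/b(x)$, where $b(x)=\prod_{i\ge1}\big(1+\frac x{2^i-1}\big)\ge1$. By (14) and then (13),

$$\sum_{t\ge0}\psi_t\nu_t(j)=\sum_{s=1}^j\gamma_s{j\brack s}\Psi(2^{-s})=\frac1{b(x)}\sum_{s=1}^j{j\brack s}\prod_{i=1}^{s-1}(z-2^i)=\frac{1-z^j}{b(x)\,x}.$$

Since $\nu_0(j)=j$, this is the stated identity. ∎

### B PROOF OF LEMMA 4

Take nodes $v_0=1$ and $v_i=i^2/\eta$ for $1\le i\le k$. Let $\ell_i=\prod_{l\ne i}v_l/(v_l-v_i)$ be the Lagrange weights for evaluation at 0. Then $\sum_i\ell_i=1$, and $\sum_i\ell_iv_i^j=0$ for $1\le j\le k$. For $i\ge1$,

$$|\ell_i|=\frac{2\eta}{i^2-\eta}\cdot\frac{(k!)^2}{(k-i)!\,(k+i)!}=\frac{2\eta}{i^2-\eta}\prod_{r=1}^i\Big(1-\frac i{k+r}\Big)\le\frac{2\eta}{i^2-\eta}\,e^{-i^2/(2k)}.$$

Since $\tau v_i=i^2/(2k)$, we get

$$\sum_{i\ge1}|\ell_i|e^{\tau v_i}\le\frac{2\eta}{1-\eta}\cdot\frac{\pi^2}6\le4\eta.$$

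In particular, $|\ell_0|\le1+4\eta$. Using $e^\tau\le1+\eta/2$ gives $\sum_{i\ge0}|\ell_i|e^{\tau v_i}\le1+9\eta$. With $\gamma=1-10\eta$, this yields

$$\gamma\sum_{i\ge0}|\ell_i|e^{\tau v_i}\le1-\eta.\tag{15}$$

Let $U_\pm$ equal $v_i$ with probability $\gamma\max(\pm\ell_i,0)/v_i$, and equal 0 otherwise. These probabilities sum to at most 1, by (15) and $v_i\ge1$. For $j\ge1$,

$$\mathbb EU_+^j-\mathbb EU_-^j=\gamma\sum_i\ell_iv_i^{j-1},$$

which proves the claims about moments. Finally, $e^y\le1+ye^y$ and (15) give $\mathbb Ee^{\tau U_\pm}\le1+\tau(1-\eta)\le e^{\tau(1-\eta)}$. ∎

### C PROOF OF LEMMA 6

If $\kappa=0$, mean field is exact, so assume $\delta>0$. Let $Y$ have the true distribution. Since $\log Z=S(Y)-\mathbb E[E(Y)]\ge0$, the expected energy is at most $n$. Let $D_i=\sum_jJ_{ij}$ and $\mathcal H=\{i:D_i>1/\delta\}$.

**Strongly coupled variables have little entropy.** Put $V_i=\sum_jP_{ij}Y_j$. The energy is $\frac12\sum_iD_i(1-Y_iV_i)$, a sum of nonnegative terms. By Markov's inequality,

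$$\sum_{i\in\mathcal H}\Pr(Y_iV_i\le\tfrac12)\le4\delta n.$$

Let $R$ contain each index with probability $\delta^4$, independently of everything else. Put $\hat V_i=\delta^{-4}\sum_{j\in R}P_{ij}Y_j$. Given $Y$, this has mean $V_i$ and variance at most $\delta^{-4}\sum_jP_{ij}^2$. By Chebyshev's inequality,

$$\sum_i\Pr(|\hat V_i-V_i|\ge\tfrac12)\le4\delta^4n.$$

Predicting $Y_i$ by the sign of $\hat V_i$ thus makes at most $8\delta n$ errors on $\mathcal H$ in expectation. Given $R$, the vector $Y_{\mathcal H}$ is determined by $Y_R$ and the set of errors. Subadditivity and concavity of entropy give

$$S(Y_{\mathcal H})\le\delta^4n+nH(8\delta).$$

**The other variables are nearly independent after conditioning.** This step is correlation rounding, as in Jain et al. (2019). Let $L=\lceil\delta^4n\rceil$. Draw $t$ uniformly from $\{0,\dots,L-1\}$, and draw independent uniform indices $i_1,\dots,i_t$. Let $\Omega$ record $t$, these indices, their spins and $Y_{\mathcal H}$.

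For each $j$, the chain rule gives $\frac1n\sum_iI(Y_i;Y_j\mid\Omega)\le(\log2)/L$. By Pinsker's inequality,

$$\mathbb E\sum_{i,j}\operatorname{Cov}(Y_i,Y_j\mid\Omega)^2\le2n/\delta^4 .$$

These covariances vanish if $i$ or $j$ is in $\mathcal H$, and $\sum_{i,j\notin\mathcal H}J_{ij}^2\le\kappa n/\delta^2=\delta^6n$. Put $m=\mathbb E[Y\mid\Omega]$. By Cauchy–Schwarz,

$$\mathbb E[E(Y)]\ge\mathbb E[E(m)]-\delta n.$$

Also $S(Y)\le S(Y_{\mathcal H})+\delta^4n+\mathbb E\sum_ih(m_i)$. Subtracting gives

$$\log Z\le\log Z_{MF}+\big(H(8\delta)+2\delta^4+\delta\big)n.\qquad∎$$

### D PROOF OF LEMMA 7

The function $g=\log2-f$ is continuous and convex on $[0,\infty)$, and vanishes on $[1,\infty)$. Average $g(\lambda+\xi)$ against a smooth density supported on small positive $\xi$. The result $g_1$ is within $\epsilon/2$ of $g$, and

$$g_1(\lambda)=\int_\lambda^\infty(y-\lambda)\varphi(y)\,dy,$$

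where $\varphi\ge0$ is smooth, vanishes on $[1,\infty)$ and depends only on $\epsilon$.

Let $d=\lceil\sqrt n\rceil$, and write $\lambda=d^2\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$. Consider the polynomial of degree $d-1$ given by

$$u(\lambda)=\frac{1-\mathsf T_d(1-2\lambda/d^2)}{2\lambda}=\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^2 .$$

On $[0,d^2]$ we have $0\le u\le\min(1,1/\lambda)$, and Markov's inequality for polynomials gives $|u'|\le2$. For $\lambda\le1$ we have $d\vartheta\le\pi/2$, so $u\ge4/\pi^2$.

Define $\psi=\varphi/u^3$ on $[0,1]$, and $\psi=0$ beyond. Its Lipschitz constant is $O_\epsilon(1)$. Because it vanishes for $\lambda\ge1$, the even periodic function $\vartheta\mapsto\psi(d^2\sin^2\vartheta)$ has Lipschitz constant $O_\epsilon(d)$.

Jackson's theorem approximates a periodic function with Lipschitz constant $L$, to within $O(L/r)$, by a trigonometric polynomial of degree $r$. Taking the even part, we obtain a polynomial $Q(\lambda)$ of degree $O_\epsilon(d)$ with $|Q-\psi|\le\epsilon/6$ on $[0,d^2]$. On that interval,

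$$0\le u^3\,(Q+\epsilon/6)-\varphi\le\epsilon u^3/3 .$$

Set

$$f_n(\lambda)=\log2-\int_\lambda^{d^2}(y-\lambda)\,u(y)^3\big(Q(y)+\epsilon/6\big)\,dy .$$

This polynomial has degree $O_\epsilon(d)$. It is concave and nondecreasing on $[0,d^2]$ because $u^3(Q+\epsilon/6)\ge0$ there. Its distance from $\log2-g_1$ is at most

$$\frac\epsilon3\int_0^\infty y\min(1,y^{-3})\,dy=\frac\epsilon2 .\qquad∎$$
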